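# Certified clustering: spatially tolerant inference for all Gaussian Markov designs, and the exact price of spatial specificity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the covariates of a regression are the pixels of an image, a popular way to obtain statistical control is to test cluster averages and to forgive errors within a distance $\delta$ of the support. Existing guarantees on the resulting error rate, the $\delta$-FWER, assume that compression loses almost nothing or that clusters are uncorrelated. We remove these assumptions. Validity follows from a screening property of cluster averages, and we prove that this property can be certified from the data, to an accuracy far below the sampling error, by a recursion along the clustering tree. The resulting procedure controls the $\delta$-FWER in finite samples for every Gaussian Markov design and every response, with unknown covariance and without sparsity. For rough, nonstationary fields of Matérn type, certification needs polylogarithmically many samples. The procedure then reaches the detection boundary of an oracle that knows the covariance, including its constant. Finally, we show that M/EEG lead fields behave differently. In a flat head with noise level $\sigma$ and distant activity bounded by $B$, the smallest detectable source has amplitude $\sigma^\theta B^{1-\theta}$ up to a logarithm, where $\theta<1$ is an explicit function of the tolerance.

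## 1 Introduction

In regression on images or cortical maps, neighboring covariates are nearly collinear and far outnumber the samples. Tests of single covariates then have little power. Clustered inference averages the covariates over small regions, tests the averages, and accepts some spatial imprecision.

Chevalier, Gramfort, Salmon and Thirion (2020) develop this approach for magneto- and electroencephalography (M/EEG). They obtain $\delta$-FWER control, with $\delta$ the largest cluster diameter, when the compression loss is negligible and the compressed design has a restricted eigenvalue. Their paper leaves three issues open. The assumptions are difficult to check. Control appears in simulations only at a larger tolerance than the typical diameter. And the trade-off that they identify between sensitivity and spatial specificity is not quantified. The main theorem of the subsequent theory for Gaussian random designs (Chevalier et al., 2022) assumes uncorrelated clusters and locally constant signs, and does not address power.

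Other approaches do not settle these issues. Desparsified estimators rely on sparsity (Zhang and Zhang, 2014; van de Geer et al., 2014), whereas one active region may contain more pixels than there are samples. Model-X methods need the law of the design (Candès et al., 2018). Conditioning on sufficient statistics gives valid inference in Gaussian graphical models with unknown parameters (Huang and Janson, 2020; Lin et al., 2025). However, we know of no power guarantee for it when the tested region and its boundary both contain far more pixels than there are samples.

Our first contribution is a clustered procedure that verifies its own hypothesis. It controls the $\delta$-FWER for every Gaussian Markov design and every conditional law of the response (Theorem 3). The difficulty is that validity requires a correlation between two very large sets of pixels to be much smaller than $n^{-1/2}$, which $n$ samples cannot measure. We reduce this requirement to low-dimensional correlations being at most $1/4$ (Theorem 2).

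Our second contribution is to show that this generality costs nothing asymptotically on fields of Matérn type. The verification succeeds (Theorem 6), and the procedure attains the exact detection boundary (Theorem 7). We also show that ordinary clustered least squares needs a tolerance of order $\log n$ cluster diameters (Proposition 1 and Corollary 5).

These results concern random designs. Our third contribution returns to the fixed design of M/EEG and computes the exact exponent of the trade-off in a flat head (Theorem 8).

## 2 Theoretical Background

This section gives the model, explains why the usual tolerance is too small, and presents the procedure with its guarantee. All proofs are in Appendix A.

### 2.1 Model and notation

The locations $[p]$ carry a metric $\operatorname{dist}$. We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^T$. Our only standing assumption is the following.

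**(H1)** $x\sim\mathcal N(0,\Sigma)$ with $\Sigma$ invertible, and $\Omega=\Sigma^{-1}$ satisfies $\Omega_{jj'}=0$ whenever $\operatorname{dist}(j,j')>r$.

The range $r>0$ is known and $\Omega$ is unknown. The *support* $S$ is any set such that $y$ is independent of $x$ given $x_S$. In the multi-task model $\mathbf Y=\mathbf X\mathbf B+\mathbf E$, with independent noise, it is the row support of $\mathbf B$. The noise may have any temporal dependence.

Let $u,v,f$ be finite families of random variables. Project the spans of $u$ and $v$ orthogonally to the span of $f$ in $L^2$. The cosine of the smallest angle between the resulting spaces is the partial canonical correlation $\rho(u,v\mid f)$. It is zero if either space is trivial. Its sample version $\hat\rho$ uses the empirical inner product. We also set

$$\kappa=\sum_{j=1}^p(\Sigma_{jj}\Omega_{jj})^{1/2}\ \ge p .$$

Only $\log\kappa$ will affect the sample size.

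### 2.2 Metrics for statistical inference

The $\delta$-FWER of a procedure is the probability that it selects a location $j$ with $\operatorname{dist}(j,S)\ge\delta$. Our procedure reports regions, and selects $j$ if a reported region lies in

$$U_\delta(j)=\{j':\operatorname{dist}(j,j')<\delta\}.$$

If every reported region meets $S$, there is no error at any tolerance $\delta$.

### 2.3 Classical solutions

For $T=1$, *clustered least squares* regresses $y$ on all cluster averages. It selects the clusters whose $t$-tests survive a Bonferroni correction. No fixed multiple of the cluster diameter is a valid tolerance for it, even with positive correlations and a single positive coefficient.

**Proposition 1.** *Let $h\ge2$ and $p=h\lfloor n/2\rfloor$. Let $x_1,\dots,x_p$ be a random walk with standard Gaussian steps, and let $y=x_p+e$ with independent $e\sim\mathcal N(0,h)$. Take consecutive intervals of length $h$ as clusters. With probability tending to one as $n\to\infty$, clustered least squares selects a cluster at distance at least $h\lfloor\frac14\log n\rfloor$ from the support.*

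Under (H1) alone, errors can occur at any distance. Let $x_j=s_j(\xi+\vartheta w_j)$, where $w$ is a Gaussian random walk and $\xi$ is an independent standard Gaussian. Take $h$ even, $s_j=1$ on the first cluster, and $s_j=(-1)^j$ elsewhere. All averages but the first are independent of $\xi$. Given them, the partial correlation between the first average and $x_p$ tends to one as $\vartheta\to0$, however large $p$ is. A clustered procedure must therefore recognize when its clustering is inadequate.

### 2.4 A local criterion for screening

Fix an integer $L\ge3$ and scales $w_k=(20L)^kw_0$, with $w_0\ge r$. Let $\mathcal G_0,\dots,\mathcal G_K$ be successively coarser partitions of $[p]$. The partition $\mathcal G_0$ consists of singletons, and for $k\ge1$ the clusters of $\mathcal G_k$ have diameter at most $w_{k-1}$. The partitions are chosen independently of the data. They may be cuts of a Ward tree built on a separate sample.

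A *$k$-set* is a union of clusters of $\mathcal G_k$. For a $k$-set $R$, let $z^k_R$ be the averages of $x$ over its clusters. For $k$-sets $A\subset W$, define

$$\eta_k(A,W)=\rho\big(x_A,\,x_{W^c}\mid z^k_{W\setminus A}\big),\qquad 
\varepsilon_k=\max\{\eta_k(A,W):\operatorname{dist}(A,W^c)>w_k\}.$$

When $\varepsilon_k$ is small, the averages in a ring *screen* all the pixels inside it from all the pixels outside it.

For $k\ge1$, a $k$-set $A$ and an integer $t\ge0$, let $A^{(t)}$ be the union of the clusters of $\mathcal G_k$ at distance at most $2tw_{k-1}$ from $A$. Around a cluster $G\in\mathcal G_k$, form the layers $D_t=G^{(t)}\setminus G^{(t-1)}$. For $\ell\in[L]$, put

$$\rho_{k,G,\ell}=\rho\Big(z^{k-1}_{D_{4\ell-3}},\ z^{k-1}_{D_{4\ell-1}}\ \Big|\ z^k_{D_{4\ell-3}\cup D_{4\ell-2}\cup D_{4\ell-1}}\Big).\tag{1}$$

This quantity involves only nearby averages at two consecutive levels. On a grid with regular clusters, their number does not grow with the level.

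**Theorem 2.** *Assume (H1) and $\kappa2^{-L}\le1/8$. If $\rho_{k,G,\ell}\le1/4$ for all $k\in[K]$, $G\in\mathcal G_k$ and $\ell\in[L]$, then*

$$\varepsilon_k\le\kappa2^{-L}\qquad\text{for all }0\le k\le K .$$

Screening at level $k-1$ allows the averages in (1) to stand in for all the pixels on either side of a ring. The Markov property then multiplies the bounds over $L$ rings. This restores the accuracy at each level, so errors do not accumulate along the tree.

### 2.5 Certified clustered inference

A *window* consists of two $k$-sets $A\subset W$ with $\operatorname{dist}(A,W^c)>w_k$, for some $k\le K$, and a vector $v$ of averages of $x$ over $q$ disjoint nonempty subsets of $A$. Fix $J$ windows in advance.

Let $n_0$ bound both the number of level-$(k-1)$ clusters in the three layers of (1) and the cardinality of each closed ball of radius $r$. Define

$$\hat\kappa=\sum_j\frac{\|\mathbf X_{\cdot,j}\|}{\|\mathbf e_j\|},$$

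where $\mathbf e_j$ is the least-squares residual of column $j$ on the other columns within distance $r$.

**Algorithm 1** (level $\alpha$).

1. *Certificate.* Stop and report nothing unless
$$n\ge1000\Big(n_0+\log\frac{2np(KL+1)}\alpha\Big),\qquad 2^L\ge\frac{10nJ\hat\kappa}\alpha,\qquad \hat\rho_{k,G,\ell}\le\frac17\ \text{ for all }k,G,\ell.\tag{2}$$

2. *Tests.* For each window, let $f=z^k_{W\setminus A}$, $n'=n-\dim f$ and $t=\log(4J/\alpha)$. Report $W$ if $n'>0$, the denominator below is positive, and
$$\hat\rho(v,y\mid f)>\frac{\sqrt q+\sqrt T+\sqrt{2t}}{\sqrt{n'}-\sqrt q-\sqrt{2t}}.\tag{3}$$

**Theorem 3.** *Assume only (H1). For all $n,p,T$ and every conditional law of $y$ given $x$, with probability at least $1-\alpha$ every region reported by Algorithm 1 meets $S$. In particular, the $\delta$-FWER is at most $\alpha$, simultaneously for all $\delta$.*

The two steps use the same sample.

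### 2.6 Ensemble of certified clusterings

Run Algorithm 1 at level $\alpha/2$ on several trees, and keep the locations selected in at least half of the runs. An error of the ensemble requires an error in at least half of the runs. By Markov's inequality its $\delta$-FWER is at most $\alpha$. This is the aggregation argument of Meinshausen et al. (2009).

## 3 Sensitivity and spatial specificity

Theorem 3 is useful only if the certificate is granted and the tests are powerful. We now prove both for a large class of fields, and then turn to lead fields.

### 3.1 Fields for which certification succeeds

In Sections 3.1 and 3.2, the locations form a periodic $d$-dimensional grid whose side is a power of two. The distance is the sup-norm distance, and $r\ge1$. Let $\nabla^su$ collect the forward differences of order $s$ of $u\in\mathbb R^p$.

**(H2)** There are $a_0>0$ and $a_1,\dots,a_\nu\ge0$ such that, for all $u$,

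$$\mathcal E(u)\le u^\top\Omega u\le\Lambda\,\mathcal E(u),\qquad \mathcal E(u)=\sum_{s=0}^\nu a_s\|\nabla^su\|^2 .$$

Write $\varphi(t)=\sum_sa_st^{-2s}$. The lattice Matérn precision $(\lambda^{-2}-\Delta)^\nu$ satisfies (H2), with $\varphi(t)=(\lambda^{-2}+t^{-2})^\nu$. So does any precision comparable to it, however irregularly its entries vary in space.

Under (H2), $\kappa\le Cp\sqrt{\varphi(1)/a_0}$. Thus $\log\kappa=O(\log p)$ whenever the correlation length $\lambda$ is at most polynomial in $p$.

Call a partition *$(h,\mu)$-regular* if each cluster has diameter at most the integer $h\ge1$ and contains a cube of side at least $h/\mu$. Constants $c,C$ may depend on $d,\nu,\Lambda,r,\mu$. They do not depend on $p$, $h$ or the $a_s$.

**Proposition 4.** *Assume (H1) and (H2). For an $(h,\mu)$-regular partition and unions of clusters $A\subset W$,*

$$\eta(A,W)\le C\exp\{-c\operatorname{dist}(A,W^c)/h\}.$$

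This is a lattice version of the exponential decay known in numerical homogenization (Målqvist and Peterseim, 2014; Owhadi and Scovel, 2019). We include a proof because we condition on the ring only.

**Corollary 5.** *Under the same assumptions, clustered least squares with fewer than $n$ clusters has $\delta$-FWER at most $\alpha+Cn^{3/2}e^{-c\delta/h}$, for every response.*

The tolerance of order $h\log n$ given by this corollary matches the order in Proposition 1.

For an integer $m\ge1$, the *dyadic tree* has $w_0=mr$ and $w_K\le p^{1/d}$. Its level $k\ge1$ consists of the dyadic cubes of side $h_k$, the largest power of two not exceeding $w_{k-1}/m$.

**Theorem 6.** *Assume (H1) and (H2), and use the dyadic tree. If*

$$m\ge C,\qquad 2^L\ge12nJ\kappa/\alpha,\qquad n\ge C(L^2m)^d,$$

*then the hypotheses of Theorem 2 hold, and (2) holds with probability at least $1-\alpha/n$.*

Hence a sample size of order $\log^{2d}(nJ\kappa/\alpha)$ certifies every scale at once.

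### 3.2 The exact detection boundary

Let $y=\beta^\top x+e$, with independent centered Gaussian noise. Measure the effect near $j$ by

$$\mathcal R^2=\frac{\operatorname{Var}(\beta^\top x\mid x_{U^c})}{\operatorname{Var}(y)},\qquad U=U_\delta(j).$$

This is the fraction of the variance of $y$ that is explained only by the pixels within the tolerance.

Fix a bounded, Riemann integrable function $\psi$ on $[-1,1]^d$ that is not almost everywhere zero. An example is the indicator of a patch. We say that $\beta$ has *profile $\psi$ at $j$* if, for some amplitude $b$,

$$\beta_{j+z}=b\,\psi(z/\delta)\qquad\text{for }\|z\|_\infty<\delta .$$

Outside $U$, the vector $\beta$ is arbitrary.

Let $n\to\infty$ with $d,\nu,\Lambda,r,\alpha,\psi$ fixed, and suppose that

$$\delta\to\infty,\qquad N:=p/\delta^d\to\infty,\qquad\log\kappa=o(n^{1/(4d)}).\tag{4}$$

The tested region may thus contain superpolynomially many pixels.

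We tune Algorithm 1 without using $\Omega$, $\nu$, $\Lambda$ or $\psi$.

- Let $L=m=\lceil n^{1/(4d)}\rceil$ and $\gamma=\max\{\delta^{-1/2},(\log N)^{-1/(2d)}\}$. Let $H$ be the power of two in $(\gamma\delta/2,\gamma\delta]$.
- Use the dyadic tree up to the last level $K$ with $w_K\le H$. If there is none, take $K=0$ and $w_0=r$.
- For each dyadic cube $Q$ of side $H$, let $Q_i$ be the concentric cube of side $(2i+1)H$. With $i=\lfloor\delta/H\rfloor-1$, use the level-$K$ window $A=Q_{i-2}$, $W=Q_i$. Let $v$ be the averages over the dyadic cubes of side $H$ in $A$.

**Theorem 7.** *Assume (H1), (H2) and (4), and fix $\omega\in(0,1)$.*

*(a) For any sequence of instances in which $\beta$ has profile $\psi$ at $j$ and*

$$n\mathcal R^2\ge(2+\omega)\log N,$$

*Algorithm 1 selects $j$ with probability tending to one.*

*(b) Take any sequence of such designs and any procedure with $\delta$-FWER at most $\alpha$, even one that knows $\Omega$. There are instances in which $\beta$ has profile $\psi$ at some $j$ and*

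$$n\mathcal R^2=(2-\omega)\log N,$$

*and yet $j$ is selected with probability at most $\alpha+o(1)$.*

Part (a) also holds for fixed $T>1$ whenever some temporal contrast of $y$ satisfies its hypothesis.

The proof shows that $\mathcal R^2\operatorname{Var}(y)\asymp b^2\delta^d/\varphi(\delta)$. The smallest detectable amplitude is therefore

$$b\asymp\operatorname{sd}(y)\sqrt{\frac{\varphi(\delta)\log(p/\delta^d)}{n\,\delta^d}}.\tag{5}$$

For a Matérn field, this scales as $\delta^{-\nu-d/2}$ below the correlation length and as $\delta^{-d/2}$ above it, apart from the logarithm.

### 3.3 The trade-off for M/EEG lead fields

Lead fields are analytic, which changes the trade-off. Let the cortex be the plane $\mathbb R^2$, and let the sensors cover a parallel plane at unit distance. In a homogeneous medium, the potential of a normally oriented dipole is proportional to the Poisson kernel $P$, with $\hat P(\xi)=e^{-|\xi|}$. We observe

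$$Y=P*\beta+\sigma\dot W,$$

where $\beta$ is a signed measure and $\dot W$ is white noise.

Let $\mathcal N$ be the set of signed measures of total variation at most $B$ that are supported in $\{|x|\ge\delta\}$. Fix $\alpha<1/2$. Let $a^*$ be the infimum of the amplitudes $a>0$ for which some test has level $\alpha$ on $\mathcal N$, and power at least $1-\alpha$ when a point mass $a$ at the origin is added to any member of $\mathcal N$. Any procedure controlling the $\delta$-FWER gives a test of this level.

**Theorem 8.** *If $\lambda=\log(B/\sigma)\ge2$, then, with constants depending only on $\alpha$,*

$$\frac c\lambda\,\sigma^\theta B^{1-\theta}\le a^*\le C\lambda\,\sigma^\theta B^{1-\theta},\qquad
\theta=\theta(\delta)=\frac2\pi\arccos\frac1{\cosh(\pi\delta/2)} .$$

For tolerances of half, once and twice the source depth, $\theta$ is approximately $0.46$, $0.74$ and $0.95$. No fixed tolerance gives sensitivity proportional to the noise level.

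### 3.4 Summary, guidelines and limitations

**Summary.** For Gaussian Markov designs, the condition needed by clustered inference can be checked on the data. Under (H2), neither this check nor ignorance of the covariance changes the detection boundary. For the lead field of Section 3.3, allowing bounded distant activity reduces the exponent of the noise level from $1$ to $\theta$.

**Guidelines.** The tolerance should be chosen first, using (5). The averages under test can be coarse, while those in the surrounding ring should be finer. A single clustering forces these two resolutions to coincide.

**Limitations.** Theorem 3 assumes a Gaussian design with a known Markov range. Power is proved under (H2) on a periodic grid. The constants in the certificate are large, and we report no experiments. Theorem 8 concerns a flat head and an amplitude bound. It does not exclude better rates when the number of dipoles is known to be small.

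## 4 Conclusion

Spatially tolerant inference on Gaussian Markov designs needs neither sparsity nor an accurate compression of the signal. It is enough that cluster averages screen a region from its exterior, and a clustering tree allows this to be verified from few samples. One procedure is then valid on all Gaussian Markov fields and has oracle sensitivity on those of Matérn type. Extending the certificate to non-Gaussian fields, and computing $\theta$ for folded cortices, remain open.

## References

E. Arias-Castro, D. Donoho and X. Huo. Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory*, 2005.

P. Bühlmann, P. Rütimann, S. van de Geer and C.-H. Zhang. Correlated variables in regression: clustering and sparse estimation. *J. Statist. Plann. Inference*, 2013.

E. Candès, Y. Fan, L. Janson and J. Lv. Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B*, 2018.

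J. Chen and D. Sanz-Alonso. Precision and Cholesky factor estimation for Gaussian processes. arXiv:2412.08820, 2024.

J.-A. Chevalier, A. Gramfort, J. Salmon and B. Thirion. Statistical control for spatio-temporal MEG/EEG source imaging with desparsified multi-task Lasso. *NeurIPS*, 2020.

J.-A. Chevalier, T.-B. Nguyen, B. Thirion and J. Salmon. Spatially relaxed inference on high-dimensional linear models. *Stat. Comput.*, 2022. arXiv:2106.02590.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

R. Dobrushin and S. Shlosman. Constructive criterion for the uniqueness of Gibbs field. In *Statistical Physics and Dynamical Systems*, 1985.

D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

K. Gawędzki and A. Kupiainen. A rigorous block spin approach to massless lattice theories. *Comm. Math. Phys.*, 1980.

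D. Huang and L. Janson. Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.*, 2020.

X. Lin et al. Multivariate conditional randomisation tests with unknown covariate parameters. arXiv:2504.06685, 2025.

A. Lundborg, R. Shah and J. Peters. Conditional independence testing in Hilbert spaces with applications to functional data analysis. *J. R. Stat. Soc. B*, 2022.

A. Målqvist and D. Peterseim. Localization of elliptic multiscale problems. *Math. Comp.*, 2014.

N. Meinshausen, L. Meier and P. Bühlmann. P-values for high-dimensional regression. *J. Amer. Statist. Assoc.*, 2009.

H. Owhadi and C. Scovel. *Operator-Adapted Wavelets, Fast Solvers, and Numerical Homogenization*. Cambridge University Press, 2019.

M. Stein. The screening effect in kriging. *Ann. Statist.*, 2002.

L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT*, 2020.

S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*, 2014.

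C.-H. Zhang and S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 2014.

# APPENDIX

## A Proofs

Inner products and norms of random variables are those of $L^2$. We use the following bound (Davidson and Szarek, 2001, Theorem II.13). For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the inequalities

$$s_{\max}\le\sqrt a+\sqrt b+\sqrt{2t},\qquad s_{\min}\ge\sqrt a-\sqrt b-\sqrt{2t}\tag{6}$$

holds with probability at least $1-e^{-t}$.

We also use a standard fact. For jointly Gaussian variables, a scalar sample partial correlation has the law of an ordinary sample correlation from $n'=n-\dim f$ pairs. Its error is therefore $O_P(n'^{-1/2})$, uniformly in the population value.

### A.1 Probability lemmas

In the first lemma a partition is fixed, and all sets are unions of its clusters.

**Lemma A.1.** *Assume (H1).*

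*(i) If $g$ lies in the span of $u$, or in that of $v$, then $\rho(u,v\mid f,g)\le\rho(u,v\mid f)$. In particular, $\eta(A,W)$ does not increase when $A$ shrinks or $W$ grows.*

*(ii) Let $I,\Gamma,O$ partition $[p]$, with $\operatorname{dist}(I,O)>r$. Let $\xi$ and $\zeta$ be the residuals on $z_R$ of linear forms in $x_I$ and $x_O$. If $\Pi$ projects on the span of $(x_\Gamma,z_R)$, then $\langle\xi,\zeta\rangle=\langle\Pi\xi,\Pi\zeta\rangle$.*

*(iii) If $A\subset W\subset A'\subset W'$ and $\operatorname{dist}(W,A'^c)>r$, then $\eta(A,W')\le\eta(A,W)\,\eta(A',W')$.*

*The same statements hold if no averages are conditioned on.*

*Proof.* (i) Work orthogonally to $f$, and suppose that $g$ lies in the span of $v$. For a unit vector $\xi$ in the span of $u$, let $c=\|P_g\xi\|^2$. If $c=1$, its residual on $g$ vanishes. Otherwise its squared multiple correlation with $v$ given $g$ is

$$\frac{\|P_v\xi\|^2-c}{1-c}\le\|P_v\xi\|^2 .$$

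(ii) Given $x_\Gamma$, the vectors $x_I$ and $x_O$ are independent. Each coordinate of $z_R$ is a function of just one of $x_I,x_\Gamma,x_O$. The two vectors thus remain independent given $(x_\Gamma,z_R)$. Hence $\xi-\Pi\xi$ and $\zeta-\Pi\zeta$ are orthogonal.

(iii) Apply (ii) with $I=W$, $\Gamma=A'\setminus W$ and $R=W'\setminus A$, to forms in $x_A$ and $x_{W'^c}$. By (i), $\|\Pi\xi\|\le\eta(A,W)\|\xi\|$ and $\|\Pi\zeta\|\le\eta(A',W')\|\zeta\|$. ∎

**Lemma A.2.** *Let $(v,f)$ be linearly independent linear forms in $x$, with $\dim v=q$. Suppose that $S\subset O$ and $\rho(v,x_O\mid f)\le\varepsilon\le1/2$. Let $\mathbb Q$ be the law of $(v,f,x_O,y)$ obtained by redrawing $v$ from its law given $f$ alone. Then the total variation distance between the true law and $\mathbb Q$, over $n$ samples, is at most $\varepsilon\sqrt{nq}$.*

*Proof.* The response is independent of $x$ given $x_O$. The Kullback–Leibler divergence for one sample is therefore the conditional mutual information

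$$I(v;x_O\mid f)=-\tfrac12\sum_{i\le q}\log(1-\rho_i^2)\le q\varepsilon^2,$$

where the $\rho_i$ are the partial canonical correlations. Pinsker's inequality gives the result. ∎

Under $\mathbb Q$, condition on the samples of $(f,y)$. The residuals of $v$ on $f$ then span a space distributed as the column space of an $n'\times q$ standard Gaussian matrix.

### A.2 Proof of Proposition 1

Let $n_1=\lfloor n/2\rfloor$, and identify each linear form with its coefficients on the steps of the walk. Then $x_p$ is the constant function $1$. The $s$-th average equals $1$ up to index $(s-1)h+1$, decreases linearly to $0$ at $sh+1$, and stays there.

The residual of $x_p$ on all the averages is thus piecewise linear. Let $e_s$ be its value at $sh+1$, for $0\le s\le n_1$, extending the last piece so that $e_{n_1}=1$. The regression coefficient of cluster $s$ is $e_s-e_{s-1}$. Orthogonality to the hat functions at the nodes $0,\dots,n_1-1$ gives

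$$e_1=-\frac{2h+1}{h-1}\,e_0,\qquad e_{s+1}=-\frac{4h^2+2}{h^2-1}\,e_s-e_{s-1}.$$

The two fractions lie in $(2,5]$ and $(4,6]$. By induction, the signs alternate and $2\le|e_{s+1}/e_s|\le6$. The coefficient of cluster $n_1-\ell$ therefore has modulus at least $6^{-\ell}$, and the residual variance of $y$ is at most $3h$.

The variance of one average given the others is at least

$$\min_c\sum_{i=0}^{h-1}(c-i/h)^2=\frac{h^2-1}{12h}\ge\frac h{16}.$$

The partial correlation $\varrho$ of cluster $n_1-\ell$ with $y$ thus satisfies $\varrho^2/(1-\varrho^2)\ge36^{-\ell}/48$. For $\ell=\lfloor\frac14\log n\rfloor$, this gives $n\varrho^2\ge cn^{1/10}$. The Bonferroni threshold for $n\hat\varrho^2$ is $O(\log n)$, so this cluster is selected with probability tending to one. ∎

### A.3 Proof of Theorem 2

The Markov property gives $\varepsilon_0=0$. Suppose that $\varepsilon_{k-1}\le1/8$, and write $w=w_{k-1}$. For any $k$-set $A$, the points of $A^{(t)}$ are within $(2t+1)w$ of $A$. Hence

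$$\operatorname{dist}\big(A^{(t)},(A^{(t+1)})^c\big)>w\ge r.\tag{7}$$

**Step 1: one ring.** Fix $G\in\mathcal G_k$ and $\ell\in[L]$. Let $f$ be the conditioning variables in (1), and work orthogonally to $f$. Let $\xi$ and $\zeta$ be unit vectors coming from the pixels in $G^{(4\ell-4)}$ and outside $G^{(4\ell-1)}$, respectively. Let $P$ and $P'$ project on the spans of $z^{k-1}_{D_{4\ell-3}}$ and $z^{k-1}_{D_{4\ell-1}}$. Then

$$\langle\xi,\zeta\rangle=\langle(1-P)\xi,(1-P)\zeta\rangle+\langle(1-P')P\xi,(1-P')\zeta\rangle+\langle P\xi,P'\zeta\rangle .$$

The first term is a covariance given $z^{k-1}_{D_{4\ell-3}}$ and $f$. Since the partitions are nested, each coordinate of $f$ either lies in the span of $z^{k-1}_{D_{4\ell-3}}$ or involves only pixels outside $G^{(4\ell-3)}$. By Lemma A.1(i) and (7), this term is at most

$$\eta_{k-1}\big(G^{(4\ell-4)},G^{(4\ell-3)}\big)\le\tfrac18 .$$

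In the same way, the second term is at most $\eta_{k-1}(G^{(4\ell-2)},G^{(4\ell-1)})\le1/8$. The third is at most $\rho_{k,G,\ell}\le1/4$. Therefore

$$\eta_k\big(G^{(4\ell-4)},G^{(4\ell-1)}\big)\le\tfrac12 .$$

**Step 2: $L$ rings.** By (7), the layers $D_{4\ell}$ separate consecutive rings. Lemma A.1(iii) gives

$$\eta_k\big(G,G^{(4L-1)}\big)\le2^{-L}\qquad\text{for all }G\in\mathcal G_k.\tag{8}$$

**Step 3: arbitrary regions.** Let $A\subset W$ be $k$-sets with $\operatorname{dist}(A,W^c)>20Lw$. Put $R=W\setminus A$ and $\Gamma=A^{(4L+1)}\setminus A^{(4L)}$.

A cluster $G\subset\Gamma$ is at distance more than $8Lw$ from $A$, and its points are within $(8L+3)w$ of $A$. The points of $G^{(4L-1)}$ are within $(8L-1)w$ of $G$. Consequently $G^{(4L-1)}\subset R$.

Let $\xi$ and $\zeta$ be unit residuals on $z^k_R$ of forms in $x_A$ and $x_{W^c}$. By (8) and Lemma A.1(i),

$$|\langle\xi,x_j\rangle|\le2^{-L}\,\Sigma_{jj}^{1/2}\qquad(j\in\Gamma).$$

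By (7) and Lemma A.1(ii), $\langle\xi,\zeta\rangle=\langle\xi,\Pi\zeta\rangle$. Here $\Pi\zeta$ is the sum of $\sum_{j\in\Gamma}c_jx_j$ and a linear form in $z^k_{R\setminus\Gamma}$. Conditioning on all pixels except $j$ gives $c_j^2/\Omega_{jj}\le\|\Pi\zeta\|^2\le1$. Since $\xi$ is orthogonal to $z^k_R$,

$$|\langle\xi,\zeta\rangle|\le\sum_{j\in\Gamma}|c_j|\,|\langle\xi,x_j\rangle|\le\kappa2^{-L}.$$

Thus $\varepsilon_k\le\kappa2^{-L}\le1/8$, which closes the induction. ∎

### A.4 Proof of Theorem 3

We may assume the first condition of (2), which is deterministic.

**Accuracy of the certificate.** The certificate involves at most $p(KL+1)$ Gaussian vectors, each of dimension at most $n_0$. Apply (6) with $t=\log(2np(KL+1)/\alpha)$, noting that

$$(\sqrt{n_0}+\sqrt{2t})^2\le3(n_0+t)\le n/18^2 .$$

We obtain an event $\mathcal A$ of probability at least $1-\alpha/n$. On it, the empirical covariance of each vector lies between $(17/18)^2$ and $(19/18)^2$ times its true covariance.

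Residual variances are minima of these quadratic forms, so they obey the same bounds. By (H1), $1/\Omega_{jj}$ is the residual variance of $x_j$ on its neighbors. Hence, on $\mathcal A$,

$$17/19\le\hat\kappa/\kappa\le19/17.\tag{9}$$

Next, for $\rho=\rho(u,v\mid f)$,

$$\frac{1+\rho}{1-\rho}=\max_{\xi\in\operatorname{span}u,\ \zeta\in\operatorname{span}v}\frac{\operatorname{Var}(\xi+\zeta\mid f)}{\operatorname{Var}(\xi-\zeta\mid f)},$$

with $0/0=1$. On $\mathcal A$, the sample version differs from this by a factor of at most $(19/17)^2<5/4$. For the quantities in (1), this yields

$$\hat\rho\le\tfrac17\ \Rightarrow\ \rho\le\tfrac14,\qquad\rho\le\tfrac1{31}\ \Rightarrow\ \hat\rho\le\tfrac17.\tag{10}$$

Call $\Omega$ *good* if all the $\rho_{k,G,\ell}$ are at most $1/4$ and $\kappa2^{-L}\le\alpha/(8nJ)$. This property is not random.

**If $\Omega$ is not good,** then (9) and (10) show that the certificate fails on $\mathcal A$. The error probability is at most $\alpha/n$.

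**If $\Omega$ is good,** we bound the error without using the certificate. Consider a window with $W\cap S=\varnothing$ and a positive denominator in (3), so that $q\le n$. By Theorem 2 and Lemma A.2, its data are within total variation $\alpha/(8J)$ of their law under $\mathbb Q$.

Under $\mathbb Q$, let $\mathbf G$ be the Gaussian matrix described after Lemma A.2. Let $\mathbf U$ be an orthonormal basis of the residual responses, which has at most $T$ columns. Then

$$\hat\rho(v,y\mid f)\le\frac{\|\mathbf U^\top\mathbf G\|_{\rm op}}{s_{\min}(\mathbf G)} .$$

By (6), inequality (3) has probability at most $\alpha/(2J)$ under $\mathbb Q$. Summing over the windows bounds the error probability by $5\alpha/8$. ∎

### A.5 Proof of Proposition 4

We view functions on the grid as periodic functions on $\mathbb Z^d$, and write $\|\cdot\|_Q$ for the $\ell^2$ norm on $Q$. We use the Poincaré inequality on lattice cubes: $\|u-\bar u\|_Q\le C\,\mathrm{side}(Q)\,\|\nabla u\|_Q$.

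**Step 1: a local inequality.** We claim that there is a constant integer $M\ge\max(\nu,2)$ with the following property. If $Q$ has side $Mh$, and $u$ has mean zero on each cluster meeting $Q$, then

$$\|\nabla^au\|_Q\le Ch^{s-a}\|\nabla^su\|_{3Q}\qquad(0\le a\le s\le\nu).\tag{11}$$

Each such cluster lies in a cube of side at most $2h$ inside $3Q$. These cubes have bounded overlap, by regularity. The Poincaré inequality on them gives $\|u\|_Q\le C_1h\|\nabla u\|_{3Q}$.

For a polynomial $\pi$ of degree less than $\nu$, rescaling and equivalence of norms give

$$\|\nabla^a\pi\|_{3Q}\le C_2(Mh)^{-a}\|\pi\|_Q .$$

Neither $C_1$ nor $C_2$ depends on $M$.

For $s\ge1$, choose $\pi$ of degree less than $s$ so that all differences of $u-\pi$ of order less than $s$ have mean zero on $3Q$. This is a triangular linear system. Iterating the Poincaré inequality gives

$$\|\nabla^a(u-\pi)\|_{3Q}\le(CMh)^{s-a}\|\nabla^su\|_{3Q}.$$

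Moreover,

$$\|\pi\|_Q\le\|u-\pi\|_Q+C_1h\|\nabla(u-\pi)\|_{3Q}+\frac{C_1C_2}M\|\pi\|_Q .$$

Taking $M\ge2C_1C_2$ gives $\|\pi\|_Q\le Ch^s\|\nabla^su\|_{3Q}$, and (11) follows.

**Step 2: cutting a function across a ring.** Suppose that $W^c\neq\varnothing$ and $\operatorname{dist}(A,W^c)>9Mh$. Let $\mathcal V$ be the space of functions with mean zero on every cluster of $R=W\setminus A$.

Put $t(j)=\operatorname{dist}(j,A)$. Convolve the indicator of $\{t\le5Mh\}$ a total of $\nu$ times with the uniform law on a cube of radius $h$. The result $\chi$ equals $1$ on $\{t\le4Mh\}$, vanishes on $\{t>6Mh\}$, and satisfies $|\nabla^a\chi|\le Ch^{-a}$ for $a\le\nu$.

Each cluster $G$ supports a function $\psi_G$ with mean one on $G$ and $|\nabla^a\psi_G|\le Ch^{-a}$. One can use a smooth bump in its inscribed cube, or its indicator when $h$ is bounded. For $u\in\mathcal V$, set

$$\tilde u=\chi u-\sum_G\operatorname{mean}_G(\chi u)\,\psi_G,$$

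where the sum is over the clusters on which $\chi$ is not constant. Then $\tilde u\in\mathcal V$, $\tilde u=u$ on $A$, and $\tilde u=0$ on $W^c$.

Let $Z=\{3Mh\le t\le7Mh\}$. The discrete Leibniz rule and the bounds on $\psi_G$ give

$$\|\nabla^s\tilde u\|\le C\|\nabla^su\|+C\sum_{a<s}h^{a-s}\|\nabla^au\|_Z .$$

Cover $Z$ by cubes of side $Mh$ that meet $Z$ and have bounded overlap. Every cluster meeting one of them lies in $R$. By (11), the right side is at most $C\|\nabla^su\|$. Assumption (H2) then gives

$$\tilde u^\top\Omega\tilde u\le C_3^2\,u^\top\Omega u .$$

**Step 3: from cuts to correlations.** The map $\xi\mapsto\operatorname{Cov}(x,\xi)$ is an isometry from the linear forms in $x$ to $\mathbb R^p$ with the norm $(u^\top\Omega u)^{1/2}$. It sends the forms orthogonal to $z_R$ onto $\mathcal V$. Thus

$$\operatorname{sd}(g^\top x\mid z_R)=\max\{g^\top u:\ u\in\mathcal V,\ u^\top\Omega u\le1\}.\tag{12}$$

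If $g$ is supported in $A$ and $g'$ in $W^c$, then $g^\top u=(g+g')^\top\tilde u$. Hence

$$\operatorname{sd}(g^\top x\mid z_R)\le C_3\operatorname{sd}\big((g+g')^\top x\mid z_R\big).$$

Minimizing over $g'$ gives $\eta(A,W)^2\le1-C_3^{-2}$.

For general $A\subset W$, let $A_i$ be the union of the clusters within distance $i(9Mh+h+r)$ of $A$. The bound just proved applies to each pair $(A_{2i},A_{2i+1})$. Lemma A.1(i) and (iii) multiply these bounds over all the pairs contained in $W$, which gives exponential decay. ∎

### A.6 Proofs of Corollary 5 and Theorem 6

*Corollary 5.* We may assume that $\delta/h$ exceeds a large constant. Let $W$ be the union of the clusters that miss $S$. A cluster $G$ containing a point at distance at least $\delta$ from $S$ satisfies $\operatorname{dist}(G,W^c)\ge\delta-2h$.

Let $f$ be all the other averages. Proposition 4 and Lemma A.1(i) give $\rho(z_G,x_{W^c}\mid f)\le Ce^{-c\delta/h}$. Under the law $\mathbb Q$ of Lemma A.2, the sample partial correlation has its usual null law, so the $t$-test has its nominal level. (The test does not reject if the residual response is zero.) Sum the levels and the total variation errors over the clusters. ∎

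*Theorem 6.* By Lemma A.1(i), (7) and Proposition 4,

$$\rho_{k,G,\ell}\le\eta_k\big(G^{(4\ell-3)},G^{(4\ell-2)}\big)\le Ce^{-cm}\le\tfrac1{31}.$$

Also $\kappa2^{-L}\le1/12$, so the hypotheses of Theorem 2 hold.

The layers around $G$ lie within $w_k$ of it, and $w_k/h_{k-1}\le CL^2m$, where $h_0=1$. Thus $n_0\le C(L^2m)^d$. Since $\kappa\ge p$ and $K\le\log_2p$, the logarithm in (2) is at most $CL$. The first condition of (2) follows. The other two hold on $\mathcal A$, by (9) and (10). ∎

### A.7 Proof of Theorem 7

Constants may now depend on $\psi$.

**Part (a).** We have $\gamma\to0$, $H\to\infty$ and $\gamma^{-d}=o(\log N)$. By (4), Theorem 6 applies for large $n$. When $K=0$ there are no correlations to check, and its proof is unchanged. Thus the certificate holds with probability tending to one, and $\varepsilon:=\varepsilon_K\le1/n$.

Moreover,

$$q=o(\log N),\qquad\log J\sim\log N,\qquad\dim f\le C(L^2m/\gamma)^d=o(n).$$

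The threshold in (3) is therefore $(1+o(1))\sqrt{2\log N/n}$.

Take the window built on the cube $Q$ that contains $j$, and put $A'=Q_{i-1}$. Write $U^t=U_{\delta-t}(j)$. Then

$$U^{4H}\subset A\subset A'\subset W\subset U,\qquad\eta_K(A,A')\le\varepsilon,\qquad\eta_K(A',W)\le\varepsilon .$$

For a set $V$, let $\mathcal I(V)=\operatorname{Var}(\beta^\top x\mid x_{V^c})$.

**Step 1: the size of $\mathcal I(U)$.** Formula (12) also holds for conditioning on $x_{U^c}$, with $\mathcal V$ the functions supported in $U$. For such functions, summing differences along lines gives $\|u\|\le C\delta^s\|\nabla^su\|$. Hence, for all $g$,

$$\operatorname{Var}(g^\top x\mid x_{U^c})\le C\|g_U\|^2/\varphi(\delta).\tag{13}$$

Conversely, take $u_{j+z}=\chi(z/\delta)$ in (12), where $\chi$ is smooth, compactly supported in $(-1,1)^d$, and satisfies $\int\chi\psi\ne0$. Then $|\beta^\top u|\ge c|b|\delta^d$ and $u^\top\Omega u\le C\delta^d\varphi(\delta)$. Therefore

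$$\mathcal I(U)\asymp b^2\delta^d/\varphi(\delta).\tag{14}$$

**Step 2: shrinking $U$ to $A$ loses little.** For $C\le t\le\delta/8$, take $\chi$ equal to $1$ off $U^t$ and to $0$ on $U^{2t}$, with $|\nabla^a\chi|\le Ct^{-a}$.

Let $u$ be supported in $U$. Consider the $2d$ slabs of thickness $O(t)$ along the faces of $U$ that cover the region where $\chi$ varies. In each slab, summing differences from the exterior gives $\|\nabla^au\|_{\rm slab}\le Ct^{s-a}\|\nabla^su\|$. The Leibniz rule then yields $\mathcal E(\chi u)\le C\mathcal E(u)$. As in Step 3 of Appendix A.5,

$$\rho\big(x_{U\setminus U^t},\,x_{U^{2t}}\mid x_{U^c}\big)\le1-c .$$

Given $x_{U^c}$, the field on $U$ has precision $\Omega_{UU}$, so it is Markov with range $r$. Apply Lemma A.1(iii), without averages, at $t=4H,16H,\dots$. With $t'=\sqrt\gamma\,\delta$ we have $t'/H\to\infty$, so

$$\rho\big(x_{U\setminus A},\,x_{U^{t'}}\mid x_{U^c}\big)\to0.\tag{15}$$

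Work orthogonally to $x_{U^c}$. Then $\mathcal I(U)-\mathcal I(A)$ is the squared norm of the projection of $\beta^\top x$ on the span of $x_{U\setminus A}$. Split $\beta_U$ into its restriction to $U^{t'}$ and a remainder. The first part contributes $o(\mathcal I(U))$, by (13), (14) and (15). The remainder has squared norm at most $C\sqrt\gamma\,b^2\delta^d$, so it also contributes $o(\mathcal I(U))$. Hence

$$\mathcal I(A)=(1-o(1))\,\mathcal I(U).$$

**Step 3: averaging loses little.** Write $\beta^\top x=\xi+\zeta$ with $\xi=\beta_{A'}^\top x_{A'}$, and put $\mathcal D=\operatorname{Var}(\xi\mid f,v)$. Screening between $A'$ and $W^c$, together with Lemma A.1(i), gives

$$(1-\varepsilon^2)\,\mathcal D\le\operatorname{Var}(\xi\mid f,v,x_{W^c}).$$

The conditioning variables on the right span the averages over all the dyadic cubes of side $H$. By (11), a function with mean zero on all these cubes satisfies $\mathcal E(u)\ge c\varphi(H)\|u\|^2\ge c\varphi(\delta)\|u\|^2$. Let $\bar\beta$ replace $\beta$ by its mean on each cube. By (12),

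$$\mathcal D\le C\|\beta_{A'}-\bar\beta_{A'}\|^2/\varphi(\delta)=o(\mathcal I(U)).$$

The last equality uses (14), the Riemann integrability of $\psi$, and $H/\delta\to0$.

**Step 4: the test rejects.** Let $\Pi$ project on the span of the residuals of $v$ on $f$. Since $f$ is a function of $x_{A^c}$,

$$\|\Pi\xi\|^2=\operatorname{Var}(\xi\mid f)-\mathcal D\ge\mathcal I(A)-\mathcal D=(1-o(1))\,\mathcal I(U).$$

Screening between $A$ and $A'^c$ gives

$$\|\Pi\zeta\|\le\varepsilon\operatorname{sd}(\zeta\mid f)\le\varepsilon\big(\operatorname{sd}(y)+\|\Pi\xi\|+\sqrt{\mathcal D}\big).$$

Consequently,

$$\rho(v,y\mid f)\ge\frac{\|\Pi y\|}{\operatorname{sd}(y)}\ge(1-o(1))\,\mathcal R-\frac1n .$$

The statistic $\hat\rho(v,y\mid f)$ is at least the sample partial correlation of $y$ with the best population combination of $v$. It is thus at least $(1-o(1))\mathcal R-O_P(n^{-1/2})$. This exceeds the threshold with probability tending to one. Since $W\subset U$, the location $j$ is selected.

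**Part (b).** Choose $N'\ge cN$ centers $j_i$ whose cubes $U_i=U_\delta(j_i)$ are at mutual distances greater than $r$. Let $g_i$ be the profile on $U_i$ with amplitude $b_i$. Let $u_i=\Omega_{U_iU_i}^{-1}g_i$, extended by zero, and set $\beta_i=\Omega u_i$. Then $\beta_i$ has profile $\psi$ at $j_i$.

The variable $\xi_i=\beta_i^\top x$ has covariance $u_i$ with $x$, so it is independent of $x_{U_i^c}$. The $\xi_i$ are mutually independent, because $u_i^\top\Omega u_{i'}=0$ for $i\ne i'$. Choose $b_i$ so that

$$\operatorname{Var}(\xi_i)=\mathcal R^2=(2-\omega)\log N/n .$$

Under $\mathbb P_i$, let $y=\xi_i+e$ with $\operatorname{Var}(y)=1$. Under $\mathbb P_0$, let $y$ be standard Gaussian and independent of $x$.

Let $\mathcal L_i$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ for $n$ samples. Under $\mathbb P_0$ and given the responses, the $\mathcal L_i$ are independent and identically distributed with mean one. Under $\mathbb P_i$, the variable $\log\mathcal L_i$ has variance $n\mathcal R^2$ and mean

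$$-\tfrac n2\log(1-\mathcal R^2)=(1-\omega/2+o(1))\log N .$$

Set $\mathcal L_i'=\mathcal L_i\mathbf 1\{\mathcal L_i\le N^{1-\omega/4}\}$. By Chebyshev's inequality,

$$\mathbb E_0(\mathcal L_i-\mathcal L_i')=\mathbb P_i(\mathcal L_i>N^{1-\omega/4})\to0 .$$

Given the responses, the variance of the average of the $\mathcal L_i'$ is at most $N^{1-\omega/4}/N'$, which tends to zero. The average of the $\mathcal L_i$ therefore tends to $1$ in $L^1(\mathbb P_0)$.

Under $\mathbb P_0$ the support is empty, so the procedure selects something with probability at most $\alpha$. It follows that

$$\frac1{N'}\sum_i\mathbb P_i(j_i\text{ is selected})\le\alpha+o(1).\qquad∎$$

### A.8 Proof of Theorem 8

For $w>0$, let

$$\zeta(z)=\frac{\cosh(\pi z/2w)}{\cosh(\pi\delta/2w)} .$$

This function maps the strip $|\operatorname{Im}z|<w$ into the right half-plane. It takes values in $[1,\infty)$ exactly on the two real rays $|z|\ge\delta$. The function $\frac2\pi\operatorname{Re}\arccos\zeta(z)$ is bounded and harmonic off these rays. It equals $0$ on the rays and $1$ on the edges of the strip. The harmonic measure of the edges, seen from the origin, is therefore $\theta(\delta/w)$.

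The function $\theta$ is increasing and concave, with $\theta(0)=0$ and $\theta\le1$. Hence

$$|\theta(\delta/w)-\theta(\delta)|\le2|w-1|\qquad(w\ge1/2).\tag{16}$$

**Upper bound.** Take $w=1+1/\lambda$, and set

$$F(z)=e^{-z^2}\cosh\Big(\frac{2\lambda}\pi\arccos\zeta(z)\Big).$$

The arccosine changes sign across $[1,\infty)$ and $\cosh$ is even, so $F$ is holomorphic on the whole strip. It is even, and $|F(z)|\le e^\lambda|e^{-z^2}|$. On the rays, $|F|\le1$. By (16), $F(0)\ge ce^{\lambda\theta}$.

Let $f(x)=F(|x|)$ on $\mathbb R^2$. For $z\in\mathbb C^2$ we have $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$. Thus $F(\sqrt{z\cdot z})$ extends $f$ holomorphically to $|\operatorname{Im}z|<w$, with modulus at most $Ce^\lambda e^{-|\operatorname{Re}z|^2}$. Shifting the contour gives $|\hat f(\xi)|\le Ce^\lambda e^{-w|\xi|}$. Hence $f=P*g$ for a real function $g$ with $\|g\|_2\le C\lambda e^\lambda$.

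The statistic $\langle g,Y\rangle$ is Gaussian, with mean $\int f\,d\beta$ and standard deviation at most $C\lambda B$. Its mean is at most $B$ on $\mathcal N$, and at least $aF(0)-B$ under the alternative. Thresholding it succeeds as soon as

$$a\ge C\lambda Be^{-\lambda\theta}=C\lambda\,\sigma^\theta B^{1-\theta}.$$

**Lower bound.** Take $w=1-1/\lambda$. For a real function $g\in L^2$, put $f=P*g$, which is continuous and vanishes at infinity. Define

$$\mathsf N(g)=B\sup_{|x|\ge\delta}|f(x)|+\sigma\|g\|_2 .$$

By Fourier inversion and the Cauchy–Schwarz inequality, $z\mapsto f(z,0)$ extends holomorphically to $|\operatorname{Im}z|<1$. It is bounded by $C\lambda\|g\|_2$ on $|\operatorname{Im}z|\le w$. Apply the maximum principle to the logarithm of its modulus on the strip minus the rays. With $\theta'=\theta(\delta/w)$ and (16), this gives

$$|f(0)|\le\Big(\frac{\mathsf N(g)}B\Big)^{1-\theta'}\Big(\frac{C\lambda\mathsf N(g)}\sigma\Big)^{\theta'}\le\frac{\mathsf N(g)}{a_0},\qquad a_0=\frac c\lambda\,\sigma^\theta B^{1-\theta}.$$

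Apply the Hahn–Banach theorem in $C_0(\{|x|\ge\delta\})\times L^2$, with the norm $B\|\cdot\|_\infty+\sigma\|\cdot\|_2$. It yields $\beta\in\mathcal N$ and $e\in L^2$ with $\|e\|_2\le\sigma$, such that

$$a_0f(0)=\int f\,d\beta+\langle e,g\rangle\qquad\text{for all }g .$$

This says that $\|a_0P-P*\beta\|_2\le\sigma$.

For $0<s\le1-2\alpha$, the point mass $sa_0$ and the null measure $s\beta$ therefore give laws at total variation distance at most $s/2<1-2\alpha$. No test separates them with both error probabilities at most $\alpha$. Hence $a^*\ge(1-2\alpha)a_0$. ∎

## B Computational aspects

The averages along the tree cost $O(np(K+1))$ operations. Each of the at most $p(KL+1)$ local checks costs $O(nn_0^2)$. Once its averages are formed, each window needs one regression in $q+T+\dim f$ variables. On a grid, with the smallest parameters allowed by Theorem 6, the certificate costs $np$ times a polylogarithmic factor. All the checks can run in parallel.

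## C Related Work

- **Clustered inference.** Bühlmann et al. (2013) study regression on cluster representatives. Chevalier et al. (2020, 2022) establish $\delta$-FWER control by relating the support of the compressed model to that of the original one. Our tests do not require the compressed model to be correct or sparse.

- **Conditional independence.** Without restrictions on the covariance, testing is impossible even for Gaussian functional data (Lundborg et al., 2022). Validity over a whole Gaussian graphical model is already achieved by Huang and Janson (2020) and Lin et al. (2025), through conditioning on sufficient statistics. The new point here is to combine such validity with oracle power for regions much larger than the sample size.

- **Screening.** The effect is classical in kriging (Stein, 2002). Its exponential form for local averages appears in block-spin renormalization (Gawędzki and Kupiainen, 1980) and in numerical homogenization, from which the cutoff argument of Appendix A.5 is adapted. Chen and Sanz-Alonso (2024) use screening to estimate precision matrices from polylogarithmically many samples. These works derive screening from assumptions on the operator. Theorems 2 and 3 establish it from data.

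- **Finite-size criteria.** Deducing exponential decay from a condition on finite boxes goes back to Dobrushin and Shlosman (1985). Here the boxes contain too many pixels to be examined directly, which is why the induction over levels is needed.

- **Detection limits.** The constant $2\log N$ and the truncation argument are familiar from scan statistics with direct observations (Arias-Castro et al., 2005). Theorem 8 combines the duality of optimal recovery (Donoho, 1994) with the harmonic-measure description of analytic continuation (see Trefethen, 2020).
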